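# On Globally Optimal Two-Mode Control of Variation Diminishing Systems with a Limited Number of Switches

Claude

*Autonomous unpublished manuscript*

**Abstract** If the number of switches is limited, relaxing and rounding a mixed-integer optimal control problem (MIOCP) can leave a gap that no grid refinement closes. We close this gap for *variation diminishing* systems with two modes, output bounds and a maximum-norm objective. The class contains nonlinear cooperative tridiagonal systems of any dimension and a semilinear heat equation, each actuated at one end and observed at the other. If some relaxed control keeps the output in a given tube, then the least number of switches that does so equals the largest number of times any control can drive the output out of the tube on alternating sides. For smooth data in the two model classes just named, an exchange algorithm finds a control that is feasible and globally optimal up to ε and never exceeds the switching limit. Its run time is polynomial in the dimension, the limit, 1/ε, and bounds on the data and on the growth of perturbations. The same task is NP-hard for star-shaped couplings. In the second part, we give an exact formula for the integrality gap and extend the min-max theorem, up to an additive constant, to systems in full relative degree normal form.

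**Keywords** Mixed-integer optimal control · switched dynamic systems · global optimization · total positivity · min-max theorem

**Mathematics Subject Classification (2020)** 49M25 · 49N15 · 90C11 · 90C26 · 41A50

## 1 Introduction

Heaters, pumps and valves are often either on or off, and each change causes wear. A basic task is thus to keep an output within prescribed bounds with few switches. Although the task is easy to state, it is nonconvex in the switching times even for linear dynamics.

The *combinatorial integral approximation* (CIA) decomposition [15] solves a relaxed problem first and then looks for a binary control whose integral stays close to that of the relaxed one. Without a switching limit, the resulting error vanishes with the grid length [14]. Sager and Zeile [16] studied the case of at most $\sigma$ switches. For two modes, they solved the rounding problem by bisection over their Maximum Dwell Rounding (MDR) scheme. They also proved that its worst-case value on a horizon of length $T$ tends to $T/(2\sigma+3)$ on fine grids. Bestehorn et al. [1] treat rounding with switching costs by shortest paths. In both works optimality refers to the rounding problem, and the control can be far from optimal for the MIOCP, see Example 2.

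Global methods for the MIOCP itself are expensive. The standard versions of dynamic programming and of enumeration are exponential in the state dimension and in $\sigma$, respectively. Buchheim, Grütering and Meyer [3] solve linear parabolic problems with a quadratic objective and a switching limit to any tolerance, using a branch-and-bound method that terminates in finite time.

This work starts from the observation that MDR solves a state-constrained control problem for the integrator $\dot y=\omega$. It waits until a bound is reached and then switches. A system with lag has to switch earlier, and how much earlier depends on all later switches. We show that the maximum dwell principle nevertheless survives if the dynamics do not create sign changes.

This property is the subject of total positivity [10]. Its connection with tridiagonal systems goes back to Schwarz [17] and Smillie [18], see [12], and Grussler and Sepulchre [7] study it for linear input-output maps. The closest mathematical precedents concern linear kernels. They are Karlin's theorems on oscillation between two functions [9] and on perfect spline interpolation [11], and the characterization of best approximations by periodic generalized perfect splines due to Davydov and Pinkus [5]. We borrow the exchange of alternation points from the Remez algorithm, see [2], and a parity argument from Fan [6].

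### 1.1 Contribution

All results concern two modes. Let $\sigma^*$ be the least number of switches that keeps the output in a tube. Let $\kappa^*$ be the largest number of times a relaxed control can violate the tube alternately from below and from above. For every variation diminishing system, linear or not, and every tube that admits a feasible relaxed control, we prove

$$\sigma^*=\kappa^*.$$

If this number is finite, one optimal control makes all of its switches as late as possible (Theorem 2). The proof needs no differentiability, no strict total positivity and no constraint qualification.

The proof is an algorithm, which we call Maximum Dwell Exchange (MDE). It moves switching times in one direction only, and this bounds its number of steps. For smooth cooperative tridiagonal systems it yields a polynomial-time global solution, up to $\varepsilon$, of the MIOCP with a maximum-norm objective (Theorem 3). We know of no earlier guarantee of this kind for nonlinear dynamics that is polynomial in both the state dimension and $\sigma$.

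The min-max theorem also gives the integrality gap of the true dynamics exactly (Theorem 4). For affine variation diminishing systems, the worst gap is twice that of the constant control $1/2$.

### 1.2 Outline

Section 2 states the problem and Section 3 introduces the class of systems. We derive the lower bound $\kappa^*$ in Section 4 and attain it with MDE in Section 5. Section 6 treats the integrality gap, Section 7 examines systems outside the class, and Section 8 concludes.

### 1.3 Notations

We write $[k]:=\{1,\dots,k\}$, $\mathcal T:=[0,T]$ and $D_k:=\{d\in\mathbb R^k_{\ge0}\mid\sum_i d_i=1\}$. The symbol $\|\cdot\|$ denotes the maximum norm, the induced matrix norm or the supremum norm, and $\|\cdot\|_1$ is the norm of $L^1(\mathcal T)$.

A *word* is a finite sequence of signs. It is *alternating* if neighboring signs differ, and *positive* if it starts with $+$. A real function $z$ on an ordered set, for instance a vector, *shows* the word $(\chi_1,\dots,\chi_k)$ if there are $\tau_1<\dots<\tau_k$ with $\chi_jz(\tau_j)>0$. A function $h\in L^1(\mathcal T)$ shows it if there are disjoint intervals $E_1<\dots<E_k$ such that $\chi_jh>0$ on a subset of $E_j$ of positive measure.

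## 2 Mixed-Integer Optimal Control Problem

We describe the dynamics by their input-output map, so that ordinary and partial differential equations can be treated together.

**Definition 1 (Relaxed and binary controls)** Let $\mathcal A$ be the set of measurable functions $\alpha:\mathcal T\to[0,1]$. For $k\ge0$ we define

$$S_k:=\{s\in\mathbb R^k\mid 0\le s_1\le\dots\le s_k\le T\},\qquad \omega_s:=\sum_{j\in[k]}(-1)^{j+1}\mathbf 1_{[s_j,T]},$$

and we put $s_0:=0$. The set $\Omega_k:=\{\omega_s\mid s\in S_k\}$ consists of the binary controls with at most $k$ switches. It is compact in $L^1(\mathcal T)$.

**Definition 2 (System, tube, feasibility)** Let $I\subset\mathbb R$ be nonempty. A *system* is a map $Y$ from $\mathcal A$ to the bounded functions on $I$ that is uniformly continuous from $\|\cdot\|_1$ to $\|\cdot\|$. A *tube* is a pair of functions $\ell\le u$ on $I$, where $\ell$ may take the value $-\infty$ and $u$ the value $+\infty$. A control $\alpha$ is *$\varepsilon$-feasible* if $\ell-\varepsilon\le Y(\alpha)\le u+\varepsilon$, and *feasible* if this holds with $\varepsilon=0$.

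**Definition 3 (MIOCP)** Let a system, a tube, a weight $w:I\to[0,1]$, a bound $\bar\theta\ge0$ and a switching limit $\sigma\ge1$ be given. The problem **(MIOCP)** is

$$\theta^*:=\min_{\theta\in[0,\bar\theta],\ \omega\in\Omega_\sigma}\theta\qquad\text{s.t.}\qquad \ell-\theta w\le Y(\omega)\le u+\theta w, \tag{2.1}$$

with $\theta^*=\infty$ if it is infeasible.

The choice $\ell=u$ and $w=1$ gives tracking in the maximum norm. Where $w=0$, the bounds are hard constraints.

**Remark 1** We assume that the actuator is off before time zero, so that turning it on at time zero counts as a switch. The other initial mode is covered by the system $\alpha\mapsto-Y(1-\alpha)$, which inherits the property defined next. A free initial mode requires solving both problems.

## 3 Variation Diminishing Systems

**Definition 4 (VD system)** A system is *variation diminishing* (VD) if, for all $\alpha,\beta\in\mathcal A$, every alternating word shown by $Y(\beta)-Y(\alpha)$ is also shown by $\beta-\alpha$.

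Showing a word involves finitely many strict inequalities. Uniform limits of VD systems are therefore VD systems. Restricting $I$ also preserves the property.

**Definition 5 (Chain, normal form)** Consider the dynamics

$$\dot x=f(t,x)+\alpha(t)\,g(t,x)\,\mathbf e_1,\qquad x(0)=x^0\in\mathbb R^n, \tag{3.1}$$

where $g$ is scalar and $\mathbf e_1$ is the first unit vector. We assume that all trajectories $x_\alpha$ stay in a compact box $X$. On $\mathcal T\times X$, let $g\ge0$, and let the two *mode fields* $f$ and $f+g\mathbf e_1$ be continuous and Lipschitz in $x$ with constant $B_0>0$.

1. We call (3.1) a *chain* if the $i$th component of each mode field depends on $x$ only through $x_{i-1},x_i,x_{i+1}$ and is nondecreasing in $x_{i-1}$ and $x_{i+1}$. The output of a chain is the last state at all times, followed by the rest of the terminal state:
$$Y(\alpha)(t):=x_{\alpha,n}(t)\quad(t\in\mathcal T),\qquad Y(\alpha)(T+i):=x_{\alpha,n-i}(T)\quad(i\in[n-1]). \tag{3.2}$$
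2. We say that (3.1) is in *normal form* if $f_i=x_{i-1}$ for $i\ge2$, with no further condition on $f_1$. Its output is $Y(\alpha):=x_{\alpha,n}$ on $I=\mathcal T$. We put $T_0:=\log(1+1/B_0)$.

Chains include tank cascades and layered heat conduction models. The normal form includes oscillating systems such as the pendulum. By Gronwall's lemma, $Y$ is Lipschitz in both cases. The difference $z:=x_\beta-x_\alpha$ satisfies

$$\dot z=A(t)z+h(t)\mathbf e_1,\qquad h:=(\beta-\alpha)\,g(\cdot,x_\alpha). \tag{3.3}$$

Here $A$ consists of the difference quotients of $f+\beta g\mathbf e_1$ that arise when $x_\alpha$ is changed into $x_\beta$ one coordinate at a time. Its entries are measurable and bounded by $B_0$. Since $g\ge0$, every word shown by $h$ is shown by $\beta-\alpha$.

The next lemma is an input-output version of the sign-counting property in [17, 18].

**Lemma 1 (Chains are VD)** *Every chain is a VD system.*

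*Proof* The following operations on a finite list of numbers create no new alternating word: deleting an entry, duplicating it, multiplying it by a positive number, and adding to it a nonnegative multiple of a neighbor. Only the last needs an argument. If the changed entry acquires a new nonzero sign, then the neighbor has this sign. An alternating subsequence cannot use both entries, so it may use the neighbor instead.

For a chain, $A$ is tridiagonal with nonnegative off-diagonal entries. Divide $\mathcal T$ into $N$ equal intervals, and let $A_m$ and $h_m$ be the integrals of $A$ and $h$ over the $m$th one. Let $P_m$ be the product of $\mathrm{Id}+\operatorname{diag}A_m$ and all matrices $\mathrm{Id}+(A_m)_{ij}\mathbf e_i\mathbf e_j^\top$ with $|i-j|=1$. Then $P_m=\mathrm{Id}+A_m+O(N^{-2})$. The scheme

$$z^m:=P_m(z^{m-1}+h_m\mathbf e_1),\qquad z^0:=0,$$

has local error $O(N^{-2})$ and converges uniformly to $z$. For large $N$, the list

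$$(z_n^0,\dots,z_n^{m-1},\ z_n^m,z_{n-1}^m,\dots,z_1^m,\ h_{m+1},\dots,h_N)$$

arises from the list for $m-1$ by the above operations.

Suppose $Y(\beta)-Y(\alpha)$ shows an alternating word. For large $N$, the list for $m=N$ shows it too. Hence so do $(h_1,\dots,h_N)$, $h$ and $\beta-\alpha$. $\square$

**Lemma 2 (Normal form on short intervals)** *Let (3.1) be in normal form, and let $W\subset\mathcal T$ be a compact interval of length at most $T_0$. Suppose $Y(\beta)-Y(\alpha)$ shows an alternating word on $W$. Then $\beta-\alpha$ shows on $W$ this word without its first $n$ signs. If $x_\alpha=x_\beta$ at the left end of $W$, it shows the whole word. In particular, the system is VD if $T\le T_0$.*

*Proof* By (3.3), $y:=z_n$ solves $y^{(n)}-\sum_{i<n}a_iy^{(i)}=h$ with $|a_i|\le B_0$. We may assume that the $a_i$ are continuous, because an approximation in $L^1$ with the same bounds, the same $h$ and the same initial data changes $y$ uniformly little.

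We use the theorems of de la Vallée Poussin and Pólya, see [4, Chapter 3]. They state that if $B_0\sum_{i\in[n]}|W|^i/i!<1$, then the differential operator factors on $W$ as $q_n\frac{d}{dt}q_{n-1}\cdots\frac{d}{dt}q_0$ with positive $q_i\in C^{n-i}(W)$. The condition holds since $B_0(e^{T_0}-1)=1$. Put $v_0:=q_0y$ and $v_i:=q_i\dot v_{i-1}$, so that $v_n=h$.

If $v_{i-1}$ shows an alternating word at $\tau_1<\dots<\tau_k$, then the integral of $\dot v_{i-1}$ over $[\tau_{j-1},\tau_j]$ has the $j$th sign. Thus $v_i$ shows the word without its first sign. If the states agree at the left end of $W$, then $v_0,\dots,v_{n-1}$ vanish there. We then take this end as $\tau_0$ and lose no sign. $\square$

Our third example is the equation

$$\partial_tx=\partial_\xi^2x+r(x),\qquad-\partial_\xi x(t,0)=\alpha(t),\quad\partial_\xi x(t,1)=0,\quad x(0,\cdot)=0 \tag{3.4}$$

on $\mathcal T\times[0,1]$, where $r$ and $r'$ are globally Lipschitz. Its mild solution defines an output on $I=[0,T+1]$ by $Y(\alpha)(t):=x(t,1)$ and $Y(\alpha)(T+\xi):=x(T,1-\xi)$.

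**Lemma 3 (Heat equation)** *Consider the chain*

$$\dot x_i=n^2(x_{i-1}-2x_i+x_{i+1})+r(x_i)+n\alpha\,\mathbf 1_{i=1},\qquad x_0:=x_1,\quad x_{n+1}:=x_n,$$

*started at zero. Regard its state as a step function on $n$ equal cells of $[0,1]$, and let $Y_n$ be the corresponding output on $[0,T+1]$. Then $\|Y_n(\alpha)-Y(\alpha)\|\le C\,n^{-1}\log n$ for all $\alpha\in\mathcal A$ and $n\ge2$, where $C$ depends only on $r$ and $T$. Hence (3.4) is a VD system.*

*Proof* The mild solution satisfies

$$x(t,\xi)=\int_0^t\Big(G_{t-t'}(\xi,0)\alpha(t')+\int_0^1G_{t-t'}(\xi,\zeta)\,r(x(t',\zeta))\,d\zeta\Big)dt'$$

with $G_t(\xi,\zeta)=1+2\sum_{m\ge1}e^{-\pi^2m^2t}\cos(\pi m\xi)\cos(\pi m\zeta)$. It is bounded uniformly in $\alpha$.

The step function satisfies the same equation with a kernel $G^n_t\ge0$ of integral one. This kernel arises by keeping only $m<n$, replacing $\xi$ and $\zeta$ by their cell midpoints, and replacing $\pi^2m^2$ by $\lambda_m:=4n^2\sin^2(\pi m/2n)$. We have $\lambda_m\ge4m^2$ and $0\le\pi^2m^2-\lambda_m\le Cm^4/n^2$. For every $m\ge1$, the $m$th terms therefore differ by at most $C\min\{1,m/n\}e^{-2m^2t}$. Summation gives

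$$|G_t-G_t^n|\le C\min\{t^{-1/2},(nt)^{-1}\}.$$

The integral of this bound over $\mathcal T$ is $O(n^{-1}\log n)$, and Gronwall's lemma gives the estimate. Each $Y_n$ is VD by Lemma 1, since repeating output values creates no alternating word. $\square$

## 4 Alternating Violations and an Associated Lower Bound

In this section and the next, we fix a VD system and a tube.

**Definition 6 (Alternating violations, $\sigma^*$, $\kappa^*$)** A control $\alpha\in\mathcal A$ has *$k$ alternating violations* if there are $\tau_1<\dots<\tau_k$ in $I$ with

$$Y(\alpha)(\tau_j)<\ell(\tau_j)\ \text{ for odd }j,\qquad Y(\alpha)(\tau_j)>u(\tau_j)\ \text{ for even }j.$$

The amount by which such an inequality holds is its *margin*. Let $\kappa^*$ be the supremum of these $k$ over all $\alpha\in\mathcal A$. Let $\sigma^*$ be the least $k$ for which $\Omega_k$ contains a feasible control, and $\sigma^*:=\infty$ if there is none.

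**Proposition 1 (Lower bound)**

1. *We have $\kappa^*\le\sigma^*$.*
2. *Let $s\in S_k$, let $\omega_s$ have $k$ alternating violations, and let $\beta\in\mathcal A$ be feasible. Then $0<s_1<\dots<s_k$. If $\beta=\omega_{s'}$, then also $s'_j<s_j$ for all $j\in[k]$.*

*Proof* Let $\alpha$ have $k$ alternating violations and let $\beta$ be feasible. Then $Y(\beta)-Y(\alpha)$ shows the positive alternating word of length $k$, and so does $\beta-\alpha$. We obtain times $t_1<\dots<t_k$, outside any prescribed null set, with

$$(-1)^{j+1}(\beta-\alpha)(t_j)>0. \tag{4.1}$$

If $\beta=\omega_{s'}$, then $\beta$ takes the values $1,0,1,\dots$ at these times. Hence $s'$ has at least $k$ entries and $s_j'<t_j$. This proves the first claim.

If $\alpha=\omega_s$ with $s\in S_k$, then $\alpha$ takes the values $0,1,0,\dots$ at these times. Let $m_j$ be the number of entries of $s$ before $t_j$. The $m_j$ increase strictly, $m_j\equiv j-1\pmod 2$, and $m_k\le k$. This forces $m_j=j-1$, that is, $s_{j-1}<t_j<s_j$. The second claim follows. $\square$

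A control with $k$ switches and $k$ alternating violations thus bounds the switching times of every feasible control from above. Our algorithm maintains such a control and lowers its switching times until all violations are small.

## 5 Maximum Dwell Exchange

### 5.1 Definition of the algorithm

We need to move $k$ switches backward in time while keeping the output fixed at $k-1$ points. The following topological lemma provides such a move. Its proof adapts the parity count of Fan [6].

**Lemma 4 (Zeros on the simplex)** *Let $z:D_k\to\mathbb R^k$ be continuous. Suppose that every alternating word shown by $z(d)$ is shown by $(d_1,-d_2,d_3,\dots)$. Then for each $p\in[k]$ there is $d\in D_k$ with $z_j(d)=0$ for all $j\ne p$.*

*Proof* We may assume that $z$ has no zero. Fix weights $c_j>0$ and put $\mu:=\min_d\max_j|z_j(d)|/c_j>0$. Triangulate $D_k$ so finely that each $z_j/c_j$ varies by less than $\mu$ on each simplex. Label each vertex by $\pm j$, where $j$ maximizes $|z_j|/c_j$ and the sign is that of $z_j$. Then $z_j$ has this sign on every simplex that contains the vertex. In particular, no simplex carries both $+j$ and $-j$.

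Call a simplex *alternating* if its labels have distinct absolute values and their signs, ordered by absolute value, form an alternating word.

*Step 1.* A simplex with $m\ge2$ vertices has an odd number of positive alternating facets if and only if it is alternating.

Indeed, if two labels agree, only the two facets that omit one of them can be alternating, and these carry the same labels. Otherwise, consider the sign word. If it is alternating, exactly one deletion makes it positive alternating. If it is not, but some deletion works, then it contains exactly one pair of equal neighbors and exactly two deletions work.

*Step 2.* For $\emptyset\ne J\subset[k]$, let $D_J$ be the face of points supported in $J$, and let $\chi(J):=((-1)^{i+1})_{i\in J}$. If an alternating simplex with $|J|$ vertices lies in $D_J$, then $z(d)$ shows its word at each of its points $d$. By assumption, this word equals $\chi(J)$.

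*Step 3.* If $\chi(J)$ is alternating, then $D_J$ contains an odd number of alternating simplices with $|J|$ vertices.

This is clear for $|J|=1$. For $|J|\ge2$, count the pairs consisting of a full-dimensional simplex of $D_J$ and one of its positive alternating facets. Interior facets are counted twice. By Step 2, a boundary facet can lie only in a face $D_{J\setminus\{i\}}$ whose word is positive alternating. There is exactly one such face, and it contributes an odd number by induction. Step 1 completes the induction.

*Step 4.* For $J=[k]$, we obtain a simplex with labels $+1,-2,+3,\dots$. Letting the mesh size tend to zero gives a point at which all $|z_j|/c_j$ are equal. With $c_p=1$ and $c_j=\delta$ for $j\neq p$, this reads $|z_j|=\delta|z_p|$. Any limit point for $\delta\to0$ has the asserted property. $\square$

**Corollary 1 (Existence of a step)** *Let $\eta>0$ and $s\in S_k$ with $s_j-s_{j-1}>\eta$ for all $j\in[k]$. For all $\tau_1<\dots<\tau_k$ in $I$ and $p\in[k]$, there is $d\in D_k$ with $Y(\omega_{s-\eta d})(\tau_j)=Y(\omega_s)(\tau_j)$ for all $j\ne p$.*

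*Proof* For $d\in D_k$ we have $s-\eta d\in S_k$. The function $\omega_{s-\eta d}-\omega_s$ equals $(-1)^{i+1}$ on the disjoint intervals $[s_i-\eta d_i,s_i)$ and vanishes elsewhere. It shows the same words as $(d_1,-d_2,\dots)$. Since $Y$ is VD, Lemma 4 applies to $z_j(d):=(Y(\omega_{s-\eta d})-Y(\omega_s))(\tau_j)$. $\square$

Given $\varepsilon>0$, we choose a step length $\eta>0$ such that

$$\|\alpha-\alpha'\|_1\le\eta\quad\Longrightarrow\quad\|Y(\alpha)-Y(\alpha')\|\le\varepsilon/8. \tag{5.1}$$

---

**Algorithm 1: Maximum Dwell Exchange**

**Input:** VD system, tube, limit $\sigma\ge1$, tolerance $\varepsilon$, step length $\eta$ with (5.1).

Maintain $s\in S_k$ and *reference points* $\tau_1<\dots<\tau_k$. Start with $k=0$ and repeat:

1. Either verify that $\omega_s$ is $\varepsilon$-feasible and **return** $s$, or find $\tau\in I$ at which $Y(\omega_s)$ violates the tube by at least $3\varepsilon/4$.
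2. Perform the first case that applies.
   - (a) If $\tau$ is a reference point $\tau_p$, keep it. If not, and the nearest reference point $\tau_p$ on its left or on its right is violated on the same side as $\tau$, set $\tau_p:=\tau$.
   - (b) If $\tau_1,\dots,\tau_k,\tau$, in this order, are $k+1$ alternating violations, **return** "infeasible" when $k=\sigma$. When $k<\sigma$, increase $k$ by one and set $s_k:=T$, $\tau_k:=\tau$, $p:=k$.
   - (c) Otherwise **return** "infeasible".
3. If $s_j-s_{j-1}\le\eta$ for some $j\in[k]$, **return** "infeasible".
4. Find $d\in D_k$ with
$$|Y(\omega_{s-\eta d})(\tau_j)-Y(\omega_s)(\tau_j)|\le\frac{\varepsilon\eta}{4\sigma T}\qquad\text{for all }j\ne p, \tag{5.2}$$
and replace $s$ by $s-\eta d$.

---

Line 4 can always be executed by Corollary 1. The tolerances in lines 1 and 4 leave room for inexact simulation.

### 5.2 Solution quality and properties of MDE

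**Theorem 1 (Properties of Algorithm 1)** *For a VD system, MDE stops after at most $\sigma T/\eta$ executions of line 4. Moreover:*

1. *If it returns $s\in S_k$, then $k\le\sigma$, and $\omega_s$ is $\varepsilon$-feasible and has $k$ alternating violations with margins at least $\varepsilon/4$. In particular, $k\le\sigma^*$.*
2. *If it returns "infeasible", then $\kappa^*>\sigma$ or no relaxed control is feasible. In both cases no control in $\Omega_\sigma$ is feasible.*

*Proof* The sum $\sum_{j\in[k]}(T-s_j)$ starts at zero and never exceeds $\sigma T$. Line 4 increases it by exactly $\eta$, and no other line changes it. This proves the bound on the number of steps.

We claim that the reference points are always alternating violations with margins at least $\varepsilon/4$. Line 2 preserves their order and their sides, and it does not change $\omega_s$ in $L^1$. When a point is selected as $\tau_p$, its margin is at least $3\varepsilon/4$. The following step changes the control by $\eta$ in $L^1$, so by (5.1) the margin stays above $\varepsilon/2$. Until the point is selected again or replaced, (5.2) applies to it. The total loss from these steps is at most

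$$\frac{\sigma T}{\eta}\cdot\frac{\varepsilon\eta}{4\sigma T}=\frac\varepsilon4.$$

This proves the claim and, with Proposition 1, the first statement.

A stop in line 2(b) exhibits $\sigma+1$ alternating violations. It remains to exclude the other two stops when a feasible $\beta\in\mathcal A$ exists.

Case 2(c) occurs only if $\tau$ precedes all reference points and the output lies above the tube at $\tau$. Then $Y(\beta)-Y(\omega_s)$ shows the word $(-,+,-,\dots)$ of length $k+1$, and so does $\beta-\omega_s$. Thus $\omega_s$ takes the values $1,0,1,\dots$ at $k+1$ increasing times. This is impossible for $s\in S_k$.

Suppose line 3 applies to the index $j$, and let $s'$ arise from $s$ by replacing $s_j$ with $s_{j-1}$. By (5.1) and the margins, $\omega_{s'}$ still has $k$ alternating violations. Since $s_j'=s_{j-1}'$, this contradicts Proposition 1.2. $\square$

We can now prove the main structural result.

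**Theorem 2 (Min-max theorem and maximum dwell principle)** *Consider a VD system and a tube for which some relaxed control is feasible. Then*

$$\sigma^*=\kappa^*.$$

*If this number is finite, there is a unique $s^*\in S_{\sigma^*}$ such that $\omega_{s^*}$ is feasible and every feasible $\omega_{s'}$, with any number of switches, satisfies $s_j'\le s_j^*$ for all $j\in[\sigma^*]$.*

*Proof* By Proposition 1, we may assume $\kappa^*<\infty$. Run MDE with $\sigma=\max\{\kappa^*,1\}$ and tolerances $\varepsilon\to0$. By Theorem 1, each run returns an $\varepsilon$-feasible control with $k\le\kappa^*$ switches and $k$ alternating violations. Along a subsequence, $k$ is constant and the switching times converge to some $s^*\in S_k$.

The control $\omega_{s^*}$ is feasible by continuity. Hence $\sigma^*\le k\le\kappa^*\le\sigma^*$. The inequalities $s_j'\le s_j^*$ follow from Proposition 1.2 in the limit, and they imply uniqueness. $\square$

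**Remark 2** For the integrator and a tube of constant positive width around the integral of a relaxed control, $\omega_{s^*}$ is the continuous-time MDR control. Theorem 2 thus carries the least switches property of [16] over to all VD systems. It also shows that $\omega_{s^*}$ minimizes the number of switches on every initial part of the horizon simultaneously.

**Remark 3** Consider a chain with arbitrary terminal bounds and with continuous bounds $\ell<u$ on $\mathcal T$. The outputs are equicontinuous on $\mathcal T$, so $\kappa^*<\infty$. Relaxed feasibility then implies *exact* feasibility with finitely many switches. This holds even if the terminal state is prescribed and every feasible trajectory touches the bounds.

### 5.3 Global solution of (MIOCP) in polynomial time

Following the adaptive scheme of [16], we place MDE inside a bisection.

---

**Algorithm 2: Adaptive Maximum Dwell Exchange**

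1. Run MDE on the tube (2.1) with $\theta=\bar\theta$. If it returns "infeasible", **return** "infeasible". Otherwise store its control and set $LB:=0$, $UB:=\bar\theta$.
2. While $UB-LB>\varepsilon$, run MDE with $\theta:=(LB+UB)/2$. If it returns "infeasible", set $LB:=\theta$. Otherwise store its control and set $UB:=\theta$.
3. **Return** $UB$ and the last stored control.

---

For smooth data, line 4 of MDE reduces to a linear program.

**Assumption 1 (Smooth data)** Let $n\ge2$. There are constants $B\ge1$ and $\Lambda\ge0$ such that:

- On $\mathcal T\times X$, both mode fields and their Jacobians with respect to $x$ are bounded by $B$ and are $B$-Lipschitz in $(t,x)$.
- Each of these Jacobians $A$ satisfies $A_{ii}+\sum_{j\ne i}|A_{ij}|\le\Lambda$ for all $i$.
- On $\mathcal T$, the functions $\ell,u,w$ are $B$-Lipschitz, except that $\ell$ or $u$ may be identically infinite there.
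- The box $X$, the number $\bar\theta$ and the finite values of $\ell$ and $u$ are bounded by $B$.
- All data can be evaluated to accuracy $\delta$ in time polynomial in $n$, $B$ and $1/\delta$.

The second condition bounds all forward transition matrices by $\Gamma:=e^{\Lambda T}$. Diffusive couplings do not contribute to $\Lambda$, however stiff they are. We put

$$L:=2B\Gamma,\qquad M:=\Gamma\left(\tfrac12BTL^2+2BL+3B^2\right).$$

**Lemma 5 (Linearization)** *Under Assumption 1, we have $\|Y(\beta)-Y(\alpha)\|\le L\|\beta-\alpha\|_1$. For $s$ and $\eta$ as in Corollary 1 and each $\tau\in I$, the variational equation yields a vector $J(\tau)\in\mathbb R^k$ with*

$$|Y(\omega_{s-\eta d})(\tau)-Y(\omega_s)(\tau)-\eta\,J(\tau)^\top d|\le M\eta^2\qquad\text{for all }d\in D_k.$$

*Proof* In (3.3) we may take for $A$ an average of Jacobians, which also satisfies the second condition. Since $|g|\le2B$, we obtain $\|z(t)\|\le L\|\beta-\alpha\|_1$.

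Now let $\alpha=\omega_s$ and $\beta=\omega_{s-\eta d}$. Let $A_\alpha$ be the Jacobian along $x_\alpha$, and let $\Psi$ be its transition matrix. Then $\dot z=A_\alpha z+h\mathbf e_1+R$ with

$$\|R\|\le\tfrac12B\|z\|^2+2B|\beta-\alpha|\,\|z\|.$$

If $\tau$ refers to the component $i$ at time $t'$, put

$$K(t):=\Psi_{i1}(t',t)\,g(t,x_\alpha(t))\quad\text{for }t\le t',\qquad K(t):=0\quad\text{for }t>t'.$$

By variation of constants, the change of the output at $\tau$ differs from $\int_{\mathcal T}K(\beta-\alpha)\,dt$ by at most $\Gamma(\frac12BTL^2+2BL)\eta^2$.

Either $t'=T$, or $i=n\ge2$ and $K(t')=0$. Thus $K$ is continuous on $\mathcal T$, and differentiation gives the Lipschitz constant $\Gamma(2B^2+2B+2B^2)\le6B^2\Gamma$. With $J_j(\tau):=(-1)^{j+1}K(s_j)$, the integral differs from $\eta J(\tau)^\top d$ by at most $3B^2\Gamma\eta^2$. $\square$

**Theorem 3 (Global optimality in polynomial time)** *Let (3.1) be a chain, or let it be in normal form with $T\le T_0$. Let Assumption 1 hold and let $0<\varepsilon<1$. Algorithm 2 either reports correctly that (MIOCP) is infeasible, or it returns $\theta\le\theta^*+\varepsilon$ and $\omega\in\Omega_\sigma$ with*

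$$\ell-\theta w-\varepsilon\le Y(\omega)\le u+\theta w+\varepsilon.$$

*It can be implemented to run in time polynomial in $n$, $\sigma$, $1/\varepsilon$, $B$, $T$ and $e^{\Lambda T}$.*

*Proof* The system is VD by Lemma 1 or Lemma 2. By Theorem 1, the answer "infeasible" is correct, $LB\le\theta^*$ holds throughout, and the stored control is $\varepsilon$-feasible for the tube with $\theta=UB$. This proves correctness. MDE is called $O(\log(2+\bar\theta/\varepsilon))$ times.

Choose $\eta$ as the largest reciprocal of an integer with

$$\eta\le\frac{\varepsilon}{8L+20M\sigma T}.$$

Then (5.1) holds, and the number $\sigma T/\eta$ of steps per call is polynomial. It remains to implement lines 1 and 4.

States and the vectors $J(\tau)$ can be computed to any inverse polynomial accuracy by Euler's method. We use a grid that contains the switching times and project the states onto $X$. For step sizes $\Delta\le1/B$ we have $\|\mathrm{Id}+\Delta A\|\le1+\Delta\Lambda$, so errors are amplified by at most $\Gamma$.

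In line 1, the violation is Lipschitz on $\mathcal T$ with a polynomial constant, and $I$ has fewer than $n$ further points. Polynomially many samples therefore determine its maximum to within $\varepsilon/8$. If the largest computed value is at most $7\varepsilon/8$, the control is $\varepsilon$-feasible. Otherwise the corresponding sample point serves as $\tau$.

In line 4, compute $\tilde J(\tau_j)$ with entries within $M\eta$ of those of $J(\tau_j)$, and solve the linear feasibility problem

$$d\in D_k,\qquad|\tilde J(\tau_j)^\top d|\le2M\eta\quad\text{for }j\ne p.$$

By Lemma 5, the vector from Corollary 1 is a solution, and every solution changes the output at these $\tau_j$ by at most $4M\eta^2$. We round $d$ within $D_k$ to a fixed polynomial denominator, moving it by at most $M\eta/L$ in the sum norm. This keeps the encoding length of $s$ bounded. The change of the output is then at most $5M\eta^2\le\varepsilon\eta/(4\sigma T)$, which is (5.2). $\square$

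For $w=1$ there are no hard constraints, and the objective value of the returned control is at most $\theta^*+2\varepsilon$.

**Corollary 2 (Heat equation)** *Fix $r$ and $T$ in (3.4). Let $\ell,u,w$ be Lipschitz on $[0,T+1]$, and let all data be bounded and computable as in Assumption 1. Then the guarantee of Theorem 3 can be achieved for (3.4) in time polynomial in $\sigma$, $1/\varepsilon$ and the bounds on the data.*

*Proof* By Lemma 3, some $n=O(\varepsilon^{-2})$ gives $\|Y_n-Y\|\le\varepsilon/3$ for all controls. The mode fields of this chain satisfy Assumption 1 with $B=O(n^2)$ and $\Lambda=\max\{0,\sup r'\}$. Apply Algorithm 2 to $Y_n$ with tolerance $\varepsilon/3$ and with the tube widened by $\varepsilon/3$. Line 1 now also samples each terminal cell. Widening keeps all feasible points of the original problem feasible, and the returned control violates the original bounds by at most $\varepsilon$. $\square$

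**Remark 4** If switches must lie on a grid with maximum length $\bar\Delta$, we move each to its nearest grid point. In the setting of Theorem 3, this changes the output by at most $L\sigma\bar\Delta/2$. For fixed $\sigma$, suboptimality and constraint violation thus vanish with $\varepsilon$ and $\bar\Delta$.

## 6 The Exact Integrality Gap

We now measure the rounding error in the output of the system. For $\beta\in\mathcal A$, let

$$\theta_\sigma(\beta):=\min_{\omega\in\Omega_\sigma}\|Y(\beta)-Y(\omega)\|,\qquad\theta_\sigma^{\max}:=\sup_{\beta\in\mathcal A}\theta_\sigma(\beta).$$

**Theorem 4 (Integrality gap)** *For every VD system and every $\beta\in\mathcal A$,*

$$\theta_\sigma(\beta)=\max\Big\{0,\ \sup_{\alpha\in\mathcal A}\ \sup_{\tau_1<\dots<\tau_{\sigma+1}}\ \min_{j\in[\sigma+1]}(-1)^{j+1}\big(Y(\beta)-Y(\alpha)\big)(\tau_j)\Big\}. \tag{6.1}$$

*If $Y$ is also affine, then $\theta_\sigma^{\max}=2\,\theta_\sigma(1/2)$.*

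*Proof* For $\theta\ge0$, the control $\beta$ is feasible for the tube $Y(\beta)\pm\theta$. We have $\theta_\sigma(\beta)>\theta$ if and only if $\sigma^*>\sigma$ for this tube. By Theorem 2, this is equivalent to $\kappa^*\ge\sigma+1$, which says that the supremum in (6.1) exceeds $\theta$.

For affine $Y$ and $\alpha':=(1+\alpha-\beta)/2\in\mathcal A$, we have $Y(\beta)-Y(\alpha)=2(Y(1/2)-Y(\alpha'))$. Every $\alpha'\in\mathcal A$ arises in this way, namely from $\alpha=\alpha'$ and $\beta=1-\alpha'$. Taking the supremum of (6.1) over $\beta$ completes the proof. $\square$

In the linear case, the last identity is closely related to the classical description of $n$-widths of totally positive kernels by perfect splines [13].

**Example 1** For the integrator $\dot y=\alpha$, the differences $Y(\beta)-Y(\alpha)$ are the $1$-Lipschitz functions that vanish at zero. Making $\sigma+1$ alternations of height $\theta$ takes time $(2\sigma+1)\theta$, so $\theta_\sigma^{\max}=T/(2\sigma+1)$. The controls with $\sigma$ switches and a free initial mode form a subset of $\Omega_{\sigma+1}$. This recovers the lower bound $T/(2\sigma+3)$ of [16] in continuous time.

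For the lag $\dot y=\lambda(\alpha-y)$ with $\lambda>0$, the same argument shows that $\theta_\sigma^{\max}$ is the root in $(0,1)$ of

$$(1+\theta)^\sigma=e^{\lambda T}(1-\theta)^{\sigma+1}.$$

**Example 2** Consider $y'''=\alpha$ on $I=\mathcal T$ and the task of tracking $Y(1/2)$. Among $\sigma+1$ alternation points, with $\sigma\ge3$, four consecutive ones lie in an interval of length $H:=T/\lfloor\sigma/3\rfloor$. On this interval, $Y(\beta)-Y(\alpha)$ is within $H^3/6$ of a quadratic polynomial, which cannot show an alternating word of length four. By (6.1), the optimal error is at most $H^3/6=O(\sigma^{-3})$.

The relaxed solution is $1/2$. Its unique optimal CIA rounding in $\Omega_\sigma$ makes $\int_0^t(1/2-\omega)$ a triangular wave of amplitude $a=T/(4\sigma+2)$. The primitive of this wave has mean $a^2$. The output error at time $T$ is therefore $(1+o(1))\,T^3/(16\sigma^2)$. Even with exact rounding and free switching times, the CIA decomposition misses the optimum by a factor of order at least $\sigma$.

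## 7 Systems That Are Not Variation Diminishing

Oscillating systems are in general not VD on long horizons. In normal form, the min-max theorem still holds up to a constant that does not depend on the tube.

**Theorem 5 (Arbitrary horizons)** *Let (3.1) be in normal form and put $m:=\lceil T/T_0\rceil$. For every tube that admits a feasible relaxed control,*

$$\kappa^*\le\sigma^*+(n+1)m\qquad\text{and}\qquad\sigma^*\le\kappa^*+2(n+1)m.$$

*Proof* Divide $\mathcal T$ into $m$ equal intervals $W_1,\dots,W_m$. If a control has $k_v$ of its alternating violations in $W_v$, then by Lemma 2 every feasible binary control switches at least $k_v-n-1$ times in the interior of $W_v$. Summation gives the first inequality.

For the second, let $\kappa^*<\infty$ and let $\beta$ be feasible. Start the system on $W_v$ from the state of $x_\beta$ at the left end. This system is VD by Lemma 2. For a small $\rho_v>0$, choose $n$ points with spacing $\rho_v$, the last being the right end of $W_v$. Shrink the tube at these points to the single value of $Y(\beta)$. The control $\beta$ remains feasible.

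Consider $k$ alternating violations of the shrunken tube. Repeatedly delete a chosen point together with its successor, if it has one. This leaves at least $k-2n$ alternating violations of the original tube. Since we can precede the control by $\beta$, it follows that $k\le\kappa^*+2n$.

By Theorem 1, MDE with limit $\kappa^*+2n$ and tolerance $\varepsilon_v:=\rho_v^n$ returns a control $\omega_v$ with some number $k_v$ of switches. It is $\varepsilon_v$-feasible on $W_v$. It also has at least $k_v-2n$ alternating violations of the original tube with margins at least $\varepsilon_v/4$, none of them at the left end of $W_v$.

Let $y$ be the difference between its output and $Y(\beta)$. Then $|y|\le\varepsilon_v$ at the chosen points. By the mean value theorem for finite differences, each $y^{(i)}$ with $i<n$ has absolute value at most $2^i\varepsilon_v/\rho_v^i=O(\rho_v)$ somewhere in the interval spanned by these points. As $y^{(i+1)}$ is uniformly bounded, the final state on $W_v$ differs from that of $x_\beta$ by $O(\rho_v)$.

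Now concatenate $\omega_1,\dots,\omega_m$. By Gronwall's lemma, this changes the output on $W_v$ by $O(\rho_1+\dots+\rho_{v-1})$. Choose $\rho_m>\rho_{m-1}>\dots>\rho_1$ in this order so that the change is less than $\varepsilon_v/4$ for every $v$. Then all the violations above persist. After we drop at most one per interval, they alternate along the whole horizon, whence

$$\sum_{v\in[m]}(k_v-2n-1)\le\kappa^*.$$

The concatenation is $2\varepsilon_m$-feasible and has at most $\sum_v(k_v+1)\le\kappa^*+2(n+1)m$ switches. Letting $\rho_m\to0$ and using compactness gives a feasible control with the same bound. $\square$

For the exact equality, the VD assumption cannot be weakened among affine systems.

**Proposition 2 (Necessity)** *An affine system satisfies $\sigma^*=\kappa^*$ for all tubes with a feasible relaxed control if and only if it is VD.*

*Proof* One direction is Theorem 2. For the other, suppose $Y(\beta)-Y(\alpha)$ shows an alternating word of length $k$ that $h:=\beta-\alpha$ does not show. This remains true if we replace $\alpha$ and $\beta$ by their averages on a fine grid. Exchanging $\alpha$ and $\beta$ if necessary, we may assume that the word is positive.

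Since the step function $h$ does not show this word, there is $\omega\in\Omega_{k-1}$ with $h\ge0$ where $\omega=1$ and $h\le0$ where $\omega=0$. Then $\omega-h\in\mathcal A$ and $Y(\omega)-Y(\omega-h)=Y(\beta)-Y(\alpha)$. The tube $\ell=u=Y(\omega)$ has $\sigma^*\le k-1$ and $\kappa^*\ge k$. $\square$

Finally, nonnegative couplings alone do not make the problem tractable.

**Proposition 3 (Stars are hard)** *Achieving the guarantee of Theorem 3 is NP-hard for systems of the form*

$$\dot x_1=\lambda(\alpha-x_1),\qquad\dot x_i=b_i(t)\,x_1\quad(i\ge2),\qquad x(0)=0,$$

*with $b_i\ge0$ and the output (3.2). This holds even if $T=\Lambda=1$ and $\sigma$, $B$ and $1/\varepsilon$ are polynomial in $n$.*

*Proof* We reduce from the NP-complete question whether a graph on $[N]$ has a vertex cover of size at most $c$ [8]. Divide $[0,1]$ into $2N$ equal slots. Let $\varphi_j$ be the hat function of height one on the second half of slot $j$. Its integral is $\mu:=1/(8N)$. Put $\lambda:=12N$. If a binary control is constant on a slot, then $x_1$ is within $e^{-3}<1/20$ of this constant on the second half.

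For each edge $\{a,a'\}$, introduce a state with $b_i=\varphi_{2a-1}+\varphi_{2a'-1}$ and require $x_i(1)\ge\mu/2$. For each vertex $a$, introduce a state with $b_i=\varphi_{2a}$ and require $x_i(1)\le\mu/2$. Add an unconstrained last state with $b_n=0$. Set $w=0$, $\sigma=2c$ and $\varepsilon=\mu/4$.

If $C$ is a cover with $|C|\le c$, the control that is on exactly in the slots $2a-1$ with $a\in C$ is feasible and lies in $\Omega_{2c}$.

Conversely, an $\varepsilon$-feasible binary control is off somewhere in every even slot. For every edge, it is also on somewhere in one of the two associated odd slots. The vertices in whose odd slots it is on for a positive time thus form a cover $C$, and the control has at least $2|C|$ switches. $\square$

## 8 Conclusions

For variation diminishing systems with two modes, the least number of switches is given by an exact min-max formula, and the maximum dwell idea of [16] applies to the control problem itself. For smooth chains and the heat equation (3.4), problems with a maximum-norm objective can be solved globally up to $\varepsilon$ in polynomial time, with no additional switches.

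The run time is polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$, and the algorithm meets hard constraints only up to $\varepsilon$. We have not tested it numerically. Our results do not cover integral objectives, minimum dwell times or more than two modes, and they do not address Conjecture 1 of [16].
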